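# A Time-Optimal Parallel Algorithm for Min-Cost Flow on Directed Series-Parallel Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimum-cost flows in a directed series-parallel network with $m$ edges, given with its decomposition tree. Bounds and costs are arbitrary reals, and arithmetic has unit cost. For every fixed $\varepsilon>0$, we compute the minimum cost of every flow value, and a minimum-cost flow of any prescribed value, in $O(\log m)$ time using $O(m^{2+\varepsilon})$ processors on a CREW PRAM. This time is optimal, whatever the number of processors. The best time stated earlier is $O(\log^2 m)$, by Jain and Chandrasekharan, with $O(m/\log m)$ EREW processors. We need more processors than they state, as well as concurrent reads, but we also show that their proof rests on a false distributive law. For polynomially bounded integer data, we find a minimum-cost flow of one prescribed value in $O(\log m)$ time using $O(m^{1+\varepsilon})$ processors on a CRCW PRAM.

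## 1 Introduction

Consider a directed network $G=(V,E)$ with $m\ge2$ edges, a source $s$ and a sink $t$. Each edge $e$ carries real bounds $l(e)\le u(e)$ and a real cost $c(e)$. A *flow* is a function $f$ that satisfies $l(e)\le f(e)\le u(e)$ on all edges and is conserved at all vertices other than $s$ and $t$. Its *value* is the net amount entering $t$, and its *cost* is $\sum_e c(e)f(e)$.

The *min-cost flow problem* asks for a cheapest flow of a given value. The minimum cost is a convex piecewise-linear function of the value. The *flow list* describes this function by giving the least feasible value, its cost, and the length and slope of each linear piece.

Our machines are deterministic PRAMs whose cells hold real numbers. An arithmetic operation or a comparison takes one step. Concurrent writes, where allowed, must write the same value. Hidden constants may depend on the fixed number $\varepsilon>0$.

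### 1.1 Previous Work

On general networks even maximum flow is P-complete [9]. For polynomially bounded integer data, min-cost flow can be solved in near-linear expected sequential time [18], and by a randomized parallel algorithm with $\tilde O(m+|V|^{1.5})$ work and $\tilde O(\sqrt{|V|})$ time [5]. For real data, the parallel form of Orlin's algorithm takes $\tilde O(m)$ time; see [14]. On networks of bounded treewidth, maximum flow has fast parallel algorithms [10], while the min-cost flow algorithm of Dong and Ye [7] is sequential.

A *series-parallel* network is built from single edges by two operations. Parallel composition merges the sources of two networks and merges their sinks. Series composition merges the sink of the first with the source of the second. The binary *decomposition tree* $T$ records the construction, and its leaves are the edges. As in [12], we take $T$ to be part of the input.

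Bein, Brucker and Tamir [3] gave a greedy algorithm for these networks, and Booth and Tarjan [4] obtained $O(m\log m)$ sequential time. Tseng and Luo [17] treated the problem sequentially as the evaluation of nested sums and infimal convolutions. The closest work is that of Jain and Chandrasekharan [12], who apply tree contraction to flow lists. Their Theorem 2.6 states that the minimum cost can be found in $O(\log^2m)$ time with $O(m/\log m)$ EREW processors. They leave the computation of the flow itself open.

Their contraction rule uses the identity
$$A\odot_p(B\odot_s C)=(A\odot_p B)\odot_s(A\odot_p C)$$
for parallel and series composition of flow lists [12, Lemma 2.2(3)]. This identity is false, because the right side pays for $A$ twice. Let $A,B,C$ be single edges with bounds $[0,1]$ and costs $1,0,0$. Two units of flow cost $1$ on the left and $2$ on the right. Shunting $C$ and then $A$ by their rule performs exactly this rewriting. The example invalidates the proof, although it does not refute the stated bound.

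### 1.2 Discussion and Merits of Our Work

We keep the plan of [12], which is to contract the decomposition tree, but store different information at its nodes. The results are as follows.

- For real data, the flow list and an optimal flow are found in $O(\log m)$ time with $O(m^{2+\varepsilon})$ CREW processors (Theorem 2.9). We know of no earlier $o(\log^2m)$ bound with polynomially many processors.
- For polynomially bounded integer data and one flow value, $O(m^{1+\varepsilon})$ CRCW processors suffice for $O(\log m)$ time. With $m\log^{O(1)}m$ processors the time is $O(\log^2m/\log\log m)$ (Theorem 3.2).
- The time in the first result cannot be improved (Theorem 4.1).

The gain is in time and in producing the flow. We do not attain the processor bound stated in [12], nor $O(\log m)$ time with exclusive reads.

The main idea is to view a contracted path of $T$ as a sequence of shears of the plane. For each shear we record the image of its break line at both ends of the path. This record lets us perform all the shears at once, and two records can be joined in constant time.

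We borrow characteristic curves from Minty [15] and symbolic perturbation from Edelsbrunner and Mücke [8]. The integer algorithm combines the geometric improvement principle [2] with dynamic programming on geometric grids, in the spirit of Halman et al. [11].

## 2 Min-Cost Flow on Series-Parallel Networks

### 2.1 Flow Feasibility and Characteristics

Let $G_v$ be the subnetwork belonging to a node $v$ of $T$, and let $m_v$ be its number of edges. A flow labels each node $v$ with the amount $x_v$ passing through $G_v$. The labellings that arise are those that respect the bounds at the leaves and satisfy
$$x_v=x_a+x_b\ \text{ (parallel)},\qquad x_v=x_a=x_b\ \text{ (series)}\tag{1}$$
at each node $v$ with children $a,b$.

We use tree contraction in the following form [1]. A *shunt* at a leaf $e$ with parent $w$ and sibling $v$ deletes $e$ and $w$ and puts $v$ in the place of $w$. A schedule of $O(\log m)$ rounds of shunts reduces $T$ to one leaf, and it can be found in $O(\log m)$ time with $O(m)$ processors. Within a round, the parents involved are distinct and none is the parent of another.

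For a surviving node $v$, let $v^+$ be the highest ancestor of $v$ in $T$ that is strictly below the current parent of $v$. Here $v$ counts as its own ancestor. If $v$ has no current parent, $v^+$ is the root.

Let $F_v(x)$ be the minimum cost of a flow of value $x$ in $G_v$, and let $[lo_v,hi_v]$ be its domain. The endpoints add at parallel nodes, and the domains intersect at series nodes. Functions of the form $\min(x+a,b)$ are closed under composition, as are those of the form $\max(x+a,b)$. So tree contraction finds all endpoints and detects infeasibility in $O(\log m)$ time with $O(m)$ processors. This is the argument of [12, Theorem 2.1], which does not use the false identity. From now on all domains are nonempty.

The *characteristic* $K_v$ is the set of points $(x,y)$ such that $y$ is a subgradient of $F_v$ at $x$. It consists of horizontal and vertical segments, with a vertical ray at each end. Put $W=1+\sum_e|c(e)|$.

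**Lemma 2.1** *Let $v$ have children $a,b$.*

1. *If $v$ is parallel, $K_v=\{(x_a+x_b,y):(x_a,y)\in K_a,\ (x_b,y)\in K_b\}$, and $F_v(x_a+x_b)=F_a(x_a)+F_b(x_b)$ for every such pair of points.*
2. *If $v$ is series, $K_v=\{(x,y_a+y_b):(x,y_a)\in K_a,\ (x,y_b)\in K_b\}$.*
3. *The slopes of all linear pieces of $F_v$ lie in $(-W,W)$.*

**Proof:** By (1), $F_v$ is the infimal convolution of $F_a$ and $F_b$ in the first case and their sum in the second. Parts 1 and 2 are the subgradient rules for these operations on polyhedral functions [16]. By induction they bound each slope in absolute value by the sum of $|c(e)|$ over $G_v$. ♣

### 2.2 Shears and Staircases

Order the plane coordinatewise. A *staircase* is a sequence of *corners* $p_0\le p_1\le\dots\le p_n$ joined by alternately horizontal and vertical *steps*. Steps may have length zero. We also regard a staircase as the union of its steps.

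A *parallel shear* $(c,\alpha,\beta)$, where $\alpha\le\beta$, relates $(x,y)$ to $(x+\theta,y)$ whenever
$$\theta=\alpha\ \text{ if }y<c,\qquad \theta\in[\alpha,\beta]\ \text{ if }y=c,\qquad \theta=\beta\ \text{ if }y>c.$$
We call $c$ its *threshold*, $\{y=c\}$ its *line*, and $y$ the *key* of the point. A *series shear* is defined in the same way with the coordinates exchanged. A shear does not change its own key.

A *chain* is a sequence $C=\sigma_1\cdots\sigma_k$ of shears. A *trajectory* of $C$ is a sequence of points $z_0,\dots,z_k$ in which $\sigma_i$ relates $z_{i-1}$ to $z_i$.

Chains can be run backwards. Let $\rho(x,y)=(-x,y)$. The *mirror* $\bar\sigma$ of a parallel shear is the shear itself. The mirror of the series shear $(c,\alpha,\beta)$ is the series shear $(-c,-\beta,-\alpha)$. Then $z_0,\dots,z_k$ is a trajectory of $C$ exactly when $\rho z_k,\dots,\rho z_0$ is a trajectory of $\bar C=\bar\sigma_k\cdots\bar\sigma_1$.

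To avoid ties we compute with expressions $aM+b+i\xi$, where $a,i$ are integers and $b$ is real, and compare them lexicographically. The results are valid for all sufficiently large $M$ and sufficiently small $\xi>0$. Every shear receives its own positive integer *tag* $i$, and $i\xi$ is added to its threshold. Its mirror has the same tag up to sign. The shifts $\alpha,\beta$ remain ordinary reals.

A staircase is *regular* for $C$ if both of the following hold.

- Both coordinates of its first corner have $M$-coefficient $-1$, and both coordinates of its last corner have $M$-coefficient $1$.
- No coordinate of a corner has a $\xi$-coefficient equal, up to sign, to a tag of $C$.

**Lemma 2.2** *Let $\Gamma$ be regular for $C$. The ends of the trajectories starting on $\Gamma$ form a staircase $C\Gamma$. It has one "old" corner for each corner of $\Gamma$ and two "new" corners for each shear. Moreover:*

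1. *Each $z\in C\Gamma$ ends exactly one trajectory starting on $\Gamma$. Its start $o(z)$, the origin of $z$, is nondecreasing in $z$. On each step, $o$ is constant or a translation.*
2. *Each coordinate of a corner differs by an ordinary real from a coordinate of a corner of $\Gamma$ or from a threshold. Once present, a corner avoids the lines of all remaining shears, so it has a unique continuation.*
3. *Suppose $z$ is not a corner and has trajectory $z_0,\dots,z_k$. The old corners before $z$ correspond to the corners of $\Gamma$ before $z_0$. The shear $\sigma_i$ contributes $0$, $1$ or $2$ new corners before $z$, according as the key of $z_{i-1}$ is less than, equal to or greater than its threshold.*

**Proof:** Suppose $\sigma_1$ is parallel; the other case is symmetric. By regularity its line meets $\Gamma$ in a single point $q$, inside a vertical step. The image of $\Gamma$ has three parts:

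- the part before $q$, shifted by $\alpha$;
- a horizontal step from $q+(\alpha,0)$ to $q+(\beta,0)$;
- the part after $q$, shifted by $\beta$.

All assertions for one shear follow from this description. The image is regular for $\sigma_2\cdots\sigma_k$, corners are carried to corners, and the origin map sends each step into a single step. Induction on $k$ completes the proof. ♣

The *count* of a corner of $C\Gamma$ is a pair of integers. They are the numbers of new corners up to and including it that were created by parallel shears and by series shears. The count of a step is that of its first corner. If origins are stored with the corners, part 1 lets us evaluate $o$ in constant time at any point of a known step.

Associate with a shear of threshold $c$ the staircase
$$Z(\sigma)=\begin{cases}(-M,-M),\,(-M,c),\,(M,c),\,(M,M)&\text{if $\sigma$ is parallel},\\ (-M,-M),\,(c,-M),\,(c,M),\,(M,M)&\text{if $\sigma$ is series}.\end{cases}$$
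Its middle step lies on the line of $\sigma$. The *table* of $C$ consists of the staircases
$$A_j=(\sigma_{j+1}\cdots\sigma_k)\,Z(\sigma_j),\qquad B_j=(\bar\sigma_{j-1}\cdots\bar\sigma_1)\,Z(\bar\sigma_j)\qquad(1\le j\le k),$$
stored in arrays with the origin and count of every corner. It has size $O(k^2)$. Exchanging the two families gives the table of $\bar C$.

### 2.3 Obtaining Staircases in Parallel

Put $p=\lceil m^{\varepsilon/3}\rceil+1$. On a CREW PRAM, the place where a monotone predicate on $O(m)$ positions changes can be found in $O(1)$ rounds of $p$ simultaneous tests. In each round, the one processor that sees the change writes the next interval [13]. We call this a *search*. A search whose tests are themselves searches takes $O(1)$ time with $O(p^2)$ processors.

**Lemma 2.3** *Let $C$ have $k$ shears, and let $\Gamma$ be regular for $C$ with $n$ corners, where $n+k=O(m)$. From the table of $C$, we can compute $C\Gamma$ with its origins and counts in $O(1)$ time using $O((n+k)p^2)$ CREW processors.*

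**Proof:** We read the table with $2M$ in place of $M$, which is allowed because it is valid for all large $M$. Let $\Gamma_j$ be the image of $\Gamma$ under the first $j$ shears. These intermediate staircases are never computed. We place the new corners first and the old corners afterwards.

*(1) The new corners.* Carry out the following steps for all $j$ in parallel. Let $q$ be the point where the line of $\sigma_j$ meets $\Gamma_{j-1}$, and let $z_0\in\Gamma$ be its origin.

**I.1 Locate $z_0$.** The coordinates of $q$ have $M$-coefficients between $-1$ and $1$. Hence $\rho q$ lies on the middle step of $Z(\bar\sigma_j)$. Reversing the trajectory of $q$ shows that $z_0\in\rho B_j$, and that $\rho z_0$ has origin $\rho q$ in $B_j$.

By Lemma 2.2(2), every coordinate of a corner of $\rho B_j$ has $M$-coefficient $\pm2$ or carries a tag of $C$. It therefore differs from every coordinate of a corner of $\Gamma$. Now $\Gamma$ rises while $\rho B_j$ falls, so two common points would force two of their steps to overlap. This is impossible, so $z_0$ is their only common point. For the same reason it is a corner of neither.

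The corners of $\Gamma$ before $z_0$ lie below $\rho B_j$, and those after $z_0$ lie above it. A search in $\rho B_j$ by abscissa tells which holds for a given corner. A nested search thus finds the step of $\Gamma$ containing $z_0$. One further search, by the constant coordinate of that step, finds $z_0$ and its step in $\rho B_j$.

**I.2 Account for the earlier shears.** Evaluating the origin map of $B_j$ at $\rho z_0$ gives $\rho q$. Let $(a,b)$ be the count of the step of $B_j$ containing $\rho z_0$. Let $h$ be the number of series shears before $\sigma_j$, which can be read from the last count in $B_j$.

Mirroring preserves the comparison of key and threshold for a parallel shear, and reverses it for a series shear. Apply Lemma 2.2(3) to the trajectory of $q$ and to its reversal. It shows that the step of $\Gamma_{j-1}$ containing $q$ has count $(a,2h-b)$.

**I.3 Account for the later shears.** Let $r$ be either of the two corners that $\sigma_j$ creates from $q$, and let $r^*$ be its final position in $C\Gamma$. The point $r$ lies on the middle step of $Z(\sigma_j)$. Thus $r^*$ lies on $A_j$ and has origin $r$ there.

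Consider the coordinate of $r^*$ that is not the key of $\sigma_j$. It differs by a real from a coordinate of a corner of $\Gamma$ or from an earlier threshold. Every coordinate of a corner of $A_j$, however, has $M$-coefficient $\pm2$ or a tag of $\sigma_j,\dots,\sigma_k$. So $r^*$ is not a corner of $A_j$. Since $r$ has a unique continuation, it is not the origin of any corner of $A_j$.

A search among the stored origins finds the step of $A_j$ whose endpoints have origins on either side of $r$. The origin map is a translation on this step, so we obtain $r^*$. By Lemma 2.2(3), the count of this step records the corners that later shears insert before $r^*$ in $C\Gamma$.

**I.4 Write the corner.** The count of $r^*$ is the sum of the counts from I.2 and I.3, increased in the component of $\sigma_j$ by $1$ for its first corner and by $2$ for its second. The origin of $r^*$ is $z_0$, and I.1 gives the number of old corners before it. We now know its index in $C\Gamma$ and its index among the new corners. Write it into the output and into a separate array of new corners. No two writes collide.

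*(2) The old corners.* For each corner $p_i$ of $\Gamma$, search the separate array for the last new corner $w$ whose origin precedes $p_i$. The old corner $p_i^*$ has the same count as $w$, which determines its index. We claim that
$$p_i^*-p_i=w-o(w).$$
Consider any step between $w$ and $p_i^*$. If its endpoints have different origins, $o$ is a translation on it. If they have the same origin, both are old corners, because $o(w)$ is not a corner of $\Gamma$. They then coincide, by uniqueness of continuation. In either case $z-o(z)$ is the same at both endpoints, which proves the claim.

If there is no such $w$, the count is zero and $p_i$ moves by the same vector as $p_0$. This is the sum of all the lower shifts $\alpha$, and it can be read from $\sigma_1$ and the first corner of $A_1$. ♣

**Lemma 2.4** *Let $C,C'$ have distinct tags and $k=O(m)$ shears in total. From their tables, the table of $CC'$ can be computed in $O(1)$ time using $O(k^2p^2)$ CREW processors.*

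**Proof:** For a shear of $C$, the staircase $B_j$ is unchanged and $A_j$ becomes $C'A_j$. For a shear of $C'$, the staircase $A_j$ is unchanged and $B_j$ becomes $\bar CB_j$. The required regularity follows from Lemma 2.2(2). Perform these $k$ applications simultaneously by Lemma 2.3.

For each output corner, its index and count identify the last old corner at or before it. Add the stored count of that corner to the count just computed. The origin just computed is that corner or lies on the step beginning there, so the stored origin map can be applied to it in constant time. ♣

### 2.4 Flow List Computations

A *standard staircase* $S_v$ for a node $v$ begins with $(-M,-M),(lo_v,-M)$, follows $K_v$, and ends with $(hi_v,M),(M,M)$. Its other corners are ordinary real points with $|y|\le W$. It has between $2$ and $2m_v$ vertical steps. For an edge $e$ we take
$$(-M,-M),\ (l(e),-M),\ (l(e),c(e)),\ (u(e),c(e)),\ (u(e),M),\ (M,M).$$
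A standard staircase is regular for every chain.

Put $H=mW$. From $S_b$, for a nonroot node $b$, we form a chain called the *block* of $b$. Its shears have the type of the parent of $b$.

**parallel composition** Each horizontal step other than the first and last gives a shear $(c,0,\lambda)$, where $c$ is its height and $\lambda$ its length. Add $lo_b$ to both shifts of the first shear. With $\xi=0$, the possible total shifts at height $y$ are exactly the $x$ with $(x,y)\in K_b$.

**series composition** Replace $M$ by $H$. Each vertical step gives a shear $(c,0,\lambda)$, where $c$ is its abscissa and $\lambda$ its length. Add $-H$ to both shifts of the first shear. With $\xi=0$, the possible total shifts at $x\in[lo_b,hi_b]$ are exactly the $y\in[-H,H]$ with $(x,y)\in K_b$.

The shears are listed in the order of their steps and given increasing tags. A block has at most $2m_b$ shears.

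**Lemma 2.5** *The block of $b$ and its table can be computed from $S_b$ in $O(1)$ time using $O(m_b^2)$ CREW processors.*

**Proof:** The shears have one type and strictly increasing thresholds. In each $A_j$ or $B_j$, the new corners therefore occur in threshold order, and all have origins on one outer step of the staircase $Z$. This gives their indices, origins and counts directly. Each corner is displaced from its origin by a sum of upper shifts over one interval of shears and of lower shifts over another. Prefix sums of the shifts can be read from the coordinates of $S_b$, so each entry takes constant time. ♣

If $w$ is an ancestor of $v$, walk up from $v$ to $w$ and at each move append the block of the sibling of the node being left. Call the result *the chain from $v$ to $w$*. It has at most $2(m_w-m_v)$ shears.

**Lemma 2.6** *If $C$ is the chain from $v$ to $w$, a standard staircase for $w$ can be obtained from $CS_v$ in $O(1)$ time with one processor per corner.*

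**Proof:** Let $I$ be the set of ends of trajectories starting on $S_v$ when $\xi=0$. We first show that, if $C$ has $d$ blocks, $I$ contains all points of $K_w$ with $|y|\le H-dW$.

This holds for $d=0$, and a parallel block preserves the range by Lemma 2.1(1). For a series block, let $(x,y)\in K_w$. The subgradients of the two children at $x$ form intervals, which contain points $y_a^0,y_b^0\in[-W,W]$. We may write $y=y_a+y_b$, with the summands in these intervals, so that $y_a-y_a^0$ and $y_b-y_b^0$ do not have opposite signs. Then $|y_a|,|y_b|\le|y|+W$, and the induction goes through.

Since $d<m$, the set $I$ contains the part of $K_w$ with $|y|\le W$. By Lemma 2.1(3), this part runs from $(lo_w,-W)$ to $(hi_w,W)$.

Now set $\xi=0$ in the corners of $CS_v$, obtaining a staircase $\Gamma^0$. A limit of trajectories is a trajectory for the limiting thresholds, so $\Gamma^0\subseteq I$. Also $I$ is totally ordered, because a shear takes totally ordered sets to totally ordered sets. A point of the part just described is therefore comparable to the point of $\Gamma^0$ with the same value of $x+y$, and hence equals it. Thus $\Gamma^0$ contains that part of $K_w$.

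Clamp each corner coordinatewise to $[lo_w,hi_w]\times[-W,W]$. The resulting staircase traces exactly that part. Its first two corners equal $(lo_w,-W)$ and its last two equal $(hi_w,W)$. Replace these by the four standard end corners. Each shear added one vertical step, so there are at most $2m_w$ of them. ♣

**Lemma 2.7** *Standard staircases for all nodes can be computed in $O(\log m)$ time using $O(m^{2+\varepsilon})$ CREW processors.*

**Proof:** During the contraction, each surviving node $v$ holds the chain $C_v$ from $v$ to $v^+$, together with its table. Initially all chains are empty. A shunt at a leaf $e$ with parent $w$ and sibling $v$ consists of three steps.

**II.1** Apply $C_e$ to $S_e$ and obtain $S_{e^+}$ by Lemmas 2.3 and 2.6.

**II.2** Form the block $D$ of $e^+$ and its table by Lemma 2.5.

**II.3** By Lemma 2.4, compute the tables of $C_vD$ and $C_vDC_w$. Save the first, and make the second the table of $v$.

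Since $e^+$ and $v^+$ are the children of $w$ in $T$, the saved chain leads from $v$ to $w$, and the new chain leads from $v$ to $w^+$. The invariant is preserved.

Next traverse the rounds in reverse. For each shunt, apply the saved chain to $S_v$ and obtain $S_w$ by Lemma 2.6. The staircase $S_v$ is available because $v$ is a leaf or was deleted in a later round.

Each round takes $O(1)$ time. The shunts of a contraction round involve disjoint sets of edges, so their chains have total length $O(m)$ and they need $O(m^2p^2)$ processors. A reverse round makes $O(m)$ applications of size $O(m)$, and so meets the same bound.

It remains to assign processors, memory and tags. Because we retain steps of length zero, all array lengths depend only on $T$. A preliminary contraction and expansion computes these lengths, and prefix sums give the allocations and disjoint ranges of tags. Give each round its own processors, which locate their tasks in advance by binary search. This preparation takes $O(\log m)$ time, and the total number of processors is $O(m^2p^2\log m)=O(m^{2+\varepsilon})$. ♣

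### 2.5 Obtaining the Flow

A *piece* of $v$ is a maximal closed interval on which $F_v$ is linear. A one-point domain counts as one piece. Prefix computations on the staircases list the pieces and slopes of all nodes in $O(\log m)$ time with $O(m^2)$ processors.

**Lemma 2.8** *Given these lists, a minimum-cost flow of any feasible value can be found in $O(\log m)$ time using $O(m^2)$ CREW processors.*

**Proof:** Let $v$ have children $a,b$, and let $x$ lie in a piece $J$ of $v$. If $v$ is series, put $x_a=x_b=x$. By convexity, $J$ lies in a single piece of each child.

If $v$ is parallel, let $y$ be the slope on $J$, chosen arbitrarily if $J$ is a point. Let $[a_1,a_2]$ and $[b_1,b_2]$ be the sections of $K_a$ and $K_b$ at height $y$. Each is a piece or a point, and $J=[a_1+b_1,a_2+b_2]$. Put
$$x_a=\min(x-b_1,\,a_2),\qquad x_b=\max(b_1,\,x-a_2).$$
In both cases (1) holds and $F_v(x)=F_a(x_a)+F_b(x_b)$, by Lemma 2.1. Following these rules down from the root therefore gives an optimal flow.

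Each rule sends a piece of the parent into one piece of the child by a map $x\mapsto\max(\alpha,\min(x+\beta,\gamma))$, where $\alpha$ and $\gamma$ may be infinite. Such maps compose in constant time, and binary searches find all the rules.

Give each node a pointer to its parent and an array of these rules, indexed by the pieces of the parent. The root points to itself and has identity rules. Now perform pointer doubling, composing the arrays entry by entry. Each doubling takes $O(1)$ time with $O(m)$ processors per node. After $O(\log m)$ doublings all arrays are indexed by the pieces of the root. Find the piece containing the requested value, and let each edge evaluate its map. ♣

Applying Lemma 2.8 to the least feasible value and summing the edge costs gives the first entry of the flow list. The remaining entries are the pieces of the root. We have proved our main result.

**Theorem 2.9** *Fix $\varepsilon>0$. Let $G$ be a series-parallel network with $m$ edges and real bounds and costs, given with its decomposition tree. In $O(\log m)$ time using $O(m^{2+\varepsilon})$ processors, a CREW PRAM with unit-cost arithmetic can decide feasibility, compute the flow list, and find a minimum-cost flow of any prescribed feasible value.*

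**Remark 1.** The standard simulation of concurrent reads [13] gives $O(\log^2m)$ time on an EREW PRAM with the same number of processors.

## 3 Networks with Integer Data

Suppose all bounds and costs are integers of absolute value at most $U\ge2$, and a feasible integer value is prescribed. Put $L=\lceil\log_2(mU)\rceil$, and choose a parameter $r$ with $L\le r\le m$. We replace the exact tables by short approximate lists and use them to improve a feasible flow repeatedly.

**Lemma 3.1** *Suppose a flow $f$ costs $\Delta$ more than the optimum for its value. A flow of the same value that costs at most $\Delta/r+1/8$ more than the optimum can be found in $O(\log m)$ time using $mr^{O(1)}$ CRCW processors.*

**Proof:** We describe the algorithm and then bound its error.

*(1) The algorithm.* The *cluster* of a surviving node $v$ consists of the nodes in the subtree of $v^+$, excluding the proper descendants of $v$. Its *ports* are $v$ and $v^+$, and its edges are its leaves other than $v$.

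An *increment* on the cluster is a labelling $d$ that satisfies (1) at its internal nodes other than $v$, and satisfies $l(e)\le f(e)+d_e\le u(e)$ on its edges. Its *signature* is $(d_v,d_{v^+},\sum c(e)d_e)$, with the sum taken over those edges. The signatures of a cluster form a convex set.

A shunt at $e$ unites the clusters of $e$, its sibling $v$, and its parent $w$. Three signatures of these clusters *fit* if $d_w,d_{e^+},d_{v^+}$ satisfy (1) and $d_e$ respects the bounds of $e$. They then give a signature of the union, with ports $(d_v,d_{w^+})$. Its cost is the sum of the three costs and $c(e)d_e$.

Let $h=O(\log m)$ be the number of contraction rounds, and put
$$q=1+\frac1{hr},\qquad \delta=\frac1{8m^2U}.$$
Let the grid $\mathcal G$ consist of $0$ and the numbers $q^i\delta/3$, for $i=0,1,\dots$, up to the first one exceeding $2mU$. It has $O(hrL)=r^{O(1)}$ elements and is computed by repeated squaring. A *type* is one of the eight nonzero vectors $\tau\in\{-1,0,1\}^2$. For $g\in\mathcal G^8$ put $z(g)=\sum_\tau g_\tau\tau$.

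Each cluster stores a list of signatures. An initial one-node cluster stores the two points $\pm(2mU,2mU,0)$. For a cluster formed by a shunt, let $\mathrm{LP}(z)$ be the following problem: choose fitting signatures from the convex hulls of the three constituent lists, with port pair $z$ and minimum total cost. The new list holds the optimal signature of $\mathrm{LP}(z(g))$ for every $g$ for which this problem is feasible.

In terms of convex weights and two slack variables, $\mathrm{LP}(z)$ is a bounded linear program with $O(1)$ equations and $r^{O(1)}$ nonnegative variables. It has an optimal basic solution with $O(1)$ nonzero variables. We can examine all such supports simultaneously and select the best in $O(1)$ time with $r^{O(1)}$ CRCW processors, using constant-time minimum finding [13].

After the last shunt, solve one more such program. It chooses a signature from the hull of the final list with root label $0$, respects the bounds of the remaining leaf, and minimizes the cost including that leaf.

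Then reverse the contraction. Each cluster receives a port pair $z$, solves $\mathrm{LP}(z)$, and passes the resulting port pairs to its three constituents. The signatures obtainable from the constituent hulls form a convex set containing the cluster's own list. Hence this program is feasible and costs no more than the signature it replaces. We obtain a feasible change to $f$ whose cost is at most the value of the final program. The whole computation takes $O(\log m)$ time.

*(2) The error.* Let $f^*$ be optimal. By flow decomposition [2],
$$f^*-f=\sum_i\lambda_i\gamma_i,$$
where there are at most $m$ terms, each $\lambda_i>0$, and each $\gamma_i$ is a unit flow around a simple cycle of the underlying undirected graph. Wherever $\gamma_i$ is nonzero, its sign agrees with that of $f^*-f$. Consequently $\sum_i\lambda_i\le2mU$, and $f+\sum_i\mu_i\gamma_i$ is feasible whenever $0\le\mu_i\le\lambda_i$. A simple cycle visits the source of $G_v$ at most once, so every node label of $\gamma_i$ lies in $\{-1,0,1\}$.

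Discard the terms with $\lambda_i<\delta$. The remaining sum has cost at most $-\Delta+m^2U\delta=-\Delta+1/8$. Using only the remaining terms, define
$$\mathcal D_j=\Big\{\sum_i\mu_i\gamma_i:\ q^{\,j-2h}\lambda_i\le\mu_i\le q^{-j}\lambda_i\Big\}\qquad(0\le j\le h).$$
These sets are nested, with $\mathcal D_j\subseteq\mathcal D_{j-1}$.

We claim the following for every cluster formed by round $j$ and every $d\in\mathcal D_j$. The hull of the cluster's list contains a signature with the same ports as $d$ and with cost at most that of $d$ on the cluster. For $j=0$ this holds because all labels of $d$ have absolute value at most $2mU$.

Consider a cluster formed in round $j$. Group the cycles by their pair of labels at its ports, and let $\mu^\tau$ be the total coefficient of the group of type $\tau$. Since $q^{-2h}>1/3$, a nonzero $\mu^\tau$ lies between two consecutive positive grid values.

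Rescale each such group so that its total becomes one of these two values. Make the choices independently at random, with expected scaling factor $1$, and leave cycles with port labels $(0,0)$ unchanged. All factors lie in $[1/q,q]$. Every outcome $d'$ therefore belongs to $\mathcal D_{j-1}$ and has a port pair of the form $z(g)$.

By induction applied to the three constituents, $\mathrm{LP}(z(g))$ has a solution costing no more than $d'$ on the cluster. So the list contains such a signature. The expectation of $d'$ is $d$, and averaging these list entries proves the claim.

Apply the claim to the single member of $\mathcal D_h$. The final program has value at most $q^{-h}(-\Delta+1/8)$. Since $1-1/r\le q^{-h}\le1$, the new excess cost is at most $\Delta/r+1/8$. ♣

**Theorem 3.2** *Let a series-parallel network be given with its decomposition tree, with integer bounds and costs of absolute value at most $U$. For $L\le r\le m$, an integer minimum-cost flow of a prescribed feasible integer value can be found in $O(L\log m/\log r)$ time using $mr^{O(1)}$ processors on a CRCW PRAM with unit-cost arithmetic. In particular, if $U=m^{O(1)}$, it can be found*

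1. *in $O(\log m)$ time using $O(m^{1+\varepsilon})$ processors, for any fixed $\varepsilon>0$;*
2. *in $O(\log^2m/\log\log m)$ time using $m\log^{O(1)}m$ processors.*

**Proof:** Obtain an initial flow by the method of Lemma 2.8 with all costs set to zero. Each node then has the single piece $[lo_v,hi_v]$, so $O(m)$ processors suffice. The excess cost of this flow is at most $2mU^2$. After $O(L/\log r)$ applications of Lemma 3.1 it is less than $1$.

Let $x_v$ be the resulting labels. Their floors and ceilings can be found in $O(L)$ time by binary search. Restrict every label to $[\lfloor x_v\rfloor,\lceil x_v\rceil]$. This is still a network flow problem, since the bound on $x_v$ can be imposed by an extra edge in series with $G_v$. By the integrality theorem [2], it has an integer solution costing no more than the current flow. That cost is an integer less than the optimum plus $1$, and the optimum is an integer, so the solution is optimal.

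To find it, contract the tree once more, keeping for each cluster the cheapest integer labelling cost for each of its at most four port pairs. Then reverse the contraction to recover the labels. This takes $O(\log m)$ time with $O(m)$ processors.

For the two special cases, take $r$ to be a sufficiently small fixed power of $m$, and $r=L$, respectively. ♣

## 4 Lower Bounds

**Theorem 4.1** *With any number of processors, computing the minimum cost of a given flow value in a series-parallel network requires*

1. *$\Omega(\log m)$ time on a CREW PRAM, even if all bounds and costs are $0$ or $1$;*
2. *$\Omega(\log m)$ time on a CRCW PRAM with binary arithmetic operations and comparisons, if costs are real.*

**Proof:** Take $m$ parallel edges.

For part 1, give them bounds $[0,1]$ and costs in $\{0,1\}$. The minimum cost of one unit of flow is the AND of the costs. Cook, Dwork and Reischuk [6] proved that this function requires $\Omega(\log m)$ time on a CREW PRAM.

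For part 2, put $l(e)=u(e)=1$, so that the answer is $\sum_ec(e)$. Choose the costs algebraically independent over the field $\mathbb F$ generated by the program's constants. By induction, every number held after $t$ steps lies in a field generated over $\mathbb F$ by at most $2^t$ of the costs. Indeed, an arithmetic operation combines two numbers, while reads and writes only copy them. The answer lies in no field generated by a proper subset of the costs, so $t\ge\log_2m$. ♣
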